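# Conditionally Optimal Algorithms for Successive Committees with Changing Votes or Individual Term Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a successive committee election one selects a series of same-size committees from $m$ candidates, each of whom serves at most one contiguous term of at most $f$ rounds. Jain and Kaczmarczyk (2025) gave exact algorithms for fixed votes and a common term limit. We allow changing votes and individual limits, and determine the resulting complexity up to standard hypotheses.

Suppose that the limits greater than one take at most $d$ distinct values, where $d$ is fixed. For every $\varepsilon>0$ and every sufficiently large fixed $f$, we find an optimal utilitarian or egalitarian series in time $O^\star((\log f)^{(2d-1+\varepsilon)m})$, for arbitrary polynomial-time committee scores. Under the Strong Exponential Time Hypothesis, the exponent $2d-1$ is optimal for every $d$, already for approval Chamberlin–Courant scores. For time horizons polynomial in $m$, the optimal running time under the Exponential Time Hypothesis is $2^{\Theta(m\log\log m)}$ for fixed $d$, and $2^{\Theta(m\log m)}$ for unrestricted limits.

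## 1 Introduction

A town runs a weekly legal clinic, staffed by a panel of volunteer lawyers. Each volunteer offers one uninterrupted stint. Some can stay for a year, some for a quarter, and some for a single session. The town wants every panel to cover as many of the visitors' questions as possible, and these questions vary with the season.

This task is close to the *successive committee elections* of Bredereck, Kaczmarczyk, and Niedermeier [2]. There, one selects $\tau$ committees of size $k$ from $m$ candidates, and each candidate serves in one block of at most $f$ consecutive committees. The goal is to maximize the sum of the committee scores (utilitarian) or their minimum (egalitarian). Most variants are NP-hard.

Jain and Kaczmarczyk [8] gave the first algorithms for the hard cases with few candidates. They solve the egalitarian problem in time $O^\star(2^m)$, and the utilitarian one in time $O^\star(4^{fm})$ or $O^\star(m!\,(k+1)^m)$. These bounds raise the question of how much the term limit really contributes to the difficulty. They also do not cover our clinic, where the votes change and the limits differ.

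We answer the question for the model that has both features. Let $f$ bound all limits, and let $d$ be the number of distinct limits greater than one. Table 1 summarizes the results.

1. For a common limit and arbitrary round-dependent scores, we give an algorithm with running time $O^\star(2^{O(m)}\min\{m/k,\log f\}^m)$. Compared with the utilitarian bounds of [8], the base $4^f$ becomes $O(\log f)$, and $m!\,(k+1)^m$ becomes $O(m/k)^m$.
2. For every fixed $d$, we achieve base $(\log f)^{2d-1+o(1)}$, where $f$ is a constant and $o(1)$ vanishes as $f$ grows.
3. Under the Strong Exponential Time Hypothesis (SETH), the exponent $2d-1$ cannot be lowered.
4. Under the Exponential Time Hypothesis (ETH), the optimal running time for polynomial horizons is $2^{\Theta(m\log\log m)}$ for every fixed $d$. It is $2^{\Theta(m\log m)}$ if $d$ is unrestricted.

| Setting | Large constant $f$ | Horizon $\tau\le m^{O(1)}$ |
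|---|---|---|
| Model of [2], egalitarian | $O^\star(2^m)$ [8] | $O^\star(2^m)$ [8] |
| Common limit | $(\log f)^{(1\pm o(1))m}$ (Thms. 1, 3) | $2^{\Theta(m\log\log m)}$ (Thms. 1, 4) |
| $d$ limits above one, $d$ fixed | $(\log f)^{(2d-1\pm o(1))m}$ (Thms. 2, 3) | $2^{\Theta(m\log\log m)}$ (Thms. 2, 4) |
| Unrestricted limits | | $2^{\Theta(m\log m)}$ (brute force, Thm. 4) |

*Table 1: Running times up to polynomial factors. The last three rows allow round-dependent scores. Lower bounds assume SETH in the middle column and ETH in the right column.*

The lower bounds use approval Chamberlin–Courant scores. For $d=1$ they need only one of three departures from the model of [2]: the votes change, or some candidates may serve only one round, or the required score depends on the round. They do not apply to the unmodified model. In the egalitarian case they cannot, because of the $O^\star(2^m)$ algorithm.

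Committee series with changing votes were studied by Bredereck, Fluschnik, and Kaczmarczyk [1] and by Deltl, Fluschnik, and Bredereck [5]. In those works the rounds are linked by the similarity of neighboring committees or by fairness to voters, rather than by term limits.

Outside voting, the closest work that we know of is by Dabrowski, Jonsson, Ordyniak, and Osipov [4]. They solve binary disjunctive temporal constraints with bounded coefficients in time $2^{O(n\log\log n)}$ by divide and conquer, without a matching lower bound. Tight bounds of the form $2^{\Theta(n\log n)}$ are known for many problems, following Lokshtanov, Marx, and Saurabh [10].

We borrow three techniques. Scanning positions by their residues comes from the bandwidth algorithm of Cygan and Pilipczuk [3]. Our decomposition of time uses region growing, as in Leighton and Rao [9]. Our reduction stores information with codes for write-once memories, introduced by Rivest and Shamir [11].

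## 2 Preliminaries

We write $[x]=\{1,\dots,x\}$. Logarithms are binary, and $O^\star$ hides factors polynomial in the input size.

**Committee Series Quality.** Each candidate $c$ in a set $C$ of size $m$ has a positive integer *term limit* $f_c\le f$, where $f\ge2$. A series $(W_1,\dots,W_\tau)$ of size-$k$ committees, $1\le k\le m$, is *feasible* if each set $\{t:c\in W_t\}$ is a possibly empty interval of at most $f_c$ rounds. Round $t$ has a rational-valued, polynomial-time computable scoring function $\mathrm{sc}_t$. The *utilitarian* quality of a series is $\sum_t\mathrm{sc}_t(W_t)$, and its *egalitarian* quality is $\min_t\mathrm{sc}_t(W_t)$.

**Central Problem.** Let $\alpha\in\{\mathrm{util},\mathrm{egal}\}$.

> $\alpha$-General Successive Committees Election ($\alpha$-GSCE)
>
> **Input:** Candidates with term limits, a committee size $k$, a horizon $\tau$ in unary, functions $\mathrm{sc}_1,\dots,\mathrm{sc}_\tau$, and a number $\eta$.
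>
> **Question:** Is there a feasible series of $\alpha$-quality at least $\eta$?

An instance is a *$d$-limit instance* if its limits greater than one take at most $d$ distinct values. We assume $k\tau\le mf$, since otherwise no series is feasible. The model of [2, 8] is the case in which all $f_c$ agree and all $\mathrm{sc}_t$ agree.

**Approval Variants.** A committee *covers* a voter if it contains a candidate whom the voter approves. Its approval Chamberlin–Courant score, $\mathrm{AppCC}$, is the number of covered voters. Our lower bounds hold for each of the following special cases of GSCE.

- **(A) Changing votes.** Each round has its own approval profile, scored by $\mathrm{AppCC}$. No limit equals one. Either choice of $\alpha$ may be fixed.
- **(B) One-round candidates.** A single profile, scored by $\mathrm{AppCC}$, is used in all rounds. Limits equal to one are allowed. Either choice of $\alpha$ may be fixed.
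- **(C) Changing targets.** There is a single profile, and no limit equals one. We require $\mathrm{AppCC}(W_t)\ge\eta_t$ for given $\eta_1,\dots,\eta_\tau$. This is egal-GSCE with $\mathrm{sc}_t=\mathrm{AppCC}-\eta_t$ and $\eta=0$.

In $1$-limit instances of (A) and (C), all candidates have the same limit.

**Complexity Hypotheses.** A *$(w,c)$-formula* is a CNF formula with $N$ variables and at most $cN$ clauses, each with at most $w$ literals. We use the following consequences of ETH and SETH, which follow from the Sparsification Lemma [6, 7].

- Under ETH, there is a $c$ such that satisfiability of $(3,c)$-formulas cannot be decided in time $2^{o(N)}$.
- Under SETH, for every $\delta>0$ there are $w\ge3$ and $c$ such that satisfiability of $(w,c)$-formulas cannot be decided in time $O^\star(2^{(1-\delta)N})$.

Our algorithms are deterministic and can return an optimal series. The proof of the statement marked ★ is in the appendix.

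## 3 The Case of a Common Term Limit

If committees are small, we can afford to remember how long each member has served. If they are large, the candidates are used up within a few terms.

**Theorem 1.** *If all candidates have limit $f$, then $\alpha$-GSCE can be solved in time $O^\star(2^{O(m)}\min\{m/k,\log f\}^m)$ for both choices of $\alpha$.*

*Proof.* Suppose first that $k\log f\le m$. We use dynamic programming (DP) over the rounds. A state records which candidates are unused, serving, or retired, and how long each of the $k$ members has served. There are at most $3^mf^k\le6^m$ states per round, each with at most $2^m$ successors.

Now suppose that $m/k<\log f$. Write the rounds row by row into a table with $f$ columns and $Q=\lceil\tau/f\rceil\le2m/k$ rows. Entries beyond round $\tau$ have no score and no size requirement. For each candidate, guess whether she is elected. If she is, guess the row of her first round, and whether her last round is in that row or in the next one. There are at most $(2Q+1)^m\le(5m/k)^m$ guesses.

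It remains to choose columns for the two endpoints $s_c,e_c$ of each term. Such a choice is a chain $\emptyset=S_0\subseteq\dots\subseteq S_f$, where $S_j$ consists of the endpoints in columns up to $j$, and $S_f$ contains all endpoints. The term of $c$ is legal exactly when the following holds for all $j$:

- if its endpoints are in the same row, then $e_c\in S_j$ implies $s_c\in S_j$;
- if they are in consecutive rows, then $s_c\in S_j$ implies $e_c\in S_{j-1}$.

Given the guess, the pair $(S_{j-1},S_j)$ determines every committee in column $j$, and hence its size and score. A DP over the columns therefore finds the best chain, using at most $3^{2m}$ transitions per column. ∎

## 4 The Case of Few Term Limits

With several limits, no single table aligns all terms. We instead split time recursively into sets that are almost invariant under all the relevant shifts.

**Theorem 2.** *Fix $d\ge1$ and $\varepsilon>0$. For both choices of $\alpha$, $d$-limit instances of $\alpha$-GSCE can be solved in time*
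$$O^\star\!\left(2^{O(m)}\,f^{O(\log m)}\,(\log f)^{(2d-1+\varepsilon)m}\right).$$
*The constants in the exponents depend only on $d$ and $\varepsilon$.*

*Proof.* We define a problem suited to recursion, describe the guesses that split it, and then count the guesses.

Choose integers $1\le\gamma_1\le\dots\le\gamma_d<f$ such that every $f_c-1$ belongs to $\{0,\gamma_1,\dots,\gamma_d\}$. Put
$$L=\lceil\log f\rceil,\qquad\theta=\min\{1/2,\varepsilon/(4d)\},\qquad J=\lceil2^{d+1}/\theta\rceil.$$

**Placements.** A *placement instance* consists of:

- a set $T\subseteq\{0,\dots,\tau\}$ of rounds;
- $n$ variables, where variable $x$ has a domain $D_x\subseteq T$;
- disjoint ordered pairs $(x,y)$ of variables, each with a *gap* $\gamma\in\{0,\gamma_1,\dots,\gamma_d\}$;
- for each $t\in T$, a function $\varphi_t$ on $\{-1,0,1\}^n$.

A *placement* chooses $p(x)\in D_x$ for each variable so that $0\le p(y)-p(x)\le\gamma$ for each pair. Its value is the sum or the minimum, according to $\alpha$, of the numbers $\varphi_t\big((\operatorname{sgn}(p(x)-t))_x\big)$ over $t\in T$. We maximize this value. The optimum is $-\infty$ if there is no placement.

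To express GSCE, take $T=\{0,\dots,\tau\}$ and a pair $(s_c,e_c)$ with gap $f_c-1$ for each candidate. All domains are $T$. The signs at round $t$ determine $W_t=\{c:p(s_c)\le t\le p(e_c)\}$. For $t\ge1$, let $\varphi_t$ be $\mathrm{sc}_t(W_t)$ if $|W_t|=k$, and $-\infty$ otherwise. Round $0$ accommodates the unelected candidates. It contributes $0$ to a sum and $+\infty$ to a minimum.

**Schemes.** The *ball* with center $z\in\mathbb Z$, radius $\rho$, and width $\omega$ is
$$B(z,\rho,\omega)=\Big\{z+\sum_{j=1}^d a_j\gamma_j+v\ :\ a_j,v\in\mathbb Z,\ |a_j|\le\rho,\ 0\le v<\omega\Big\}.$$
A *scheme* is a sequence of at most $J$ balls. Each of them must meet $\{0,\dots,\tau\}$, have $L\le\rho<2L$, and have a width that is a power of two and at most $2(\tau+1)$. Since $\tau\le mf$, there are $(mf)^{O(1)}$ schemes.

A scheme colors each integer by the first ball that contains it. Integers in no ball get an additional, last color. A color is *thin* if its ball has width one.

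**Lemma 1.** *For every placement $p$ of $n\ge1$ variables there is a scheme such that*

*(a) every color that is not thin contains $p(x)$ for at most $\theta n$ variables $x$, and*

*(b) for at most $2^{d+1}n/L$ pairs $(x,y)$, the integers $p(x)$ and $p(x)+\gamma$ have different colors, where $\gamma$ is the gap of the pair.*

*Proof.* We choose the balls one at a time. At each step, let $\mu(S)$ count the variables $x$ such that $p(x)$ lies in $S$ but in no earlier ball. We stop when $\mu(\mathbb Z)\le n/J$, so the last color satisfies (a).

Otherwise, let $\omega$ be the least power of two for which $\mu(B(z,L,\omega))>n/J$ for some $z$. Every width of at least $\tau+1$ has this property, so $\omega\le2(\tau+1)$. For this $\omega$, choose $z$ to maximize $\mu(B(z,L,\omega))$, and write $B_\rho=B(z,\rho,\omega)$.

The ball $B_{2L}$ is covered by the $2^d$ balls of radius $L$ and width $\omega$ with centers $z\pm L\gamma_1\pm\dots\pm L\gamma_d$. Hence
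$$\mu(B_{2L})\le2^d\mu(B_L).$$
Each integer lies in at most two of the shells $B_{\rho+1}\setminus B_{\rho-1}$ with $L\le\rho<2L$. So one of these radii satisfies
$$\mu(B_{\rho+1}\setminus B_{\rho-1})\le2^{d+1}\mu(B_L)/L.\tag{1}$$
We append this $B_\rho$ to the scheme. It removes at least $\mu(B_L)>n/J$ variables from the count, so there are at most $J$ steps.

If $\omega\ge2$, then $B_L$ is the union of two balls of radius $L$ and width $\omega/2$. The minimality of $\omega$ gives $\mu(B_L)\le2n/J$. Thus $\mu(B_\rho)\le2^{d+1}n/J\le\theta n$, which proves (a).

For (b), suppose that $p(x)$ and $p(x)+\gamma$ have different colors. Consider the first chosen ball $B_\rho$ that contains one of them. It contains exactly one, and $\mu$ still counts $x$ at that step. A shift by $\pm\gamma$ maps $B_{\rho-1}$ into $B_\rho$, and $B_\rho$ into $B_{\rho+1}$. Therefore $p(x)\in B_{\rho+1}\setminus B_{\rho-1}$. Summing (1) over all steps proves (b), because the numbers $\mu(B_L)$ sum to at most $n$. ∎

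**Guesses.** The *cut points* of a ball $B(z,\rho,\omega)$ are the integers $z+\sum_ja_j\gamma_j$ and $z+\sum_ja_j\gamma_j+\omega$ with all $|a_j|\le\rho$. Given a scheme, split $\{0,\dots,\tau\}$ into intervals, called *pieces*, by starting a new piece at each cut point of each ball. Every piece has a single color. Every piece of a thin color is a single round.

There are at most $2J(4L)^d+1=O(L^d)$ pieces. Moreover, any $\gamma_d$ consecutive integers contain at most $2J(4L)^{d-1}$ cut points. Indeed, once the ball, the kind of cut point, and $a_1,\dots,a_{d-1}$ are fixed, at most one value of $a_d$ fits.

Call pieces $I,I'$ *compatible* for a pair with gap $\gamma$ if $0\le t'-t\le\gamma$ for some $t\in I$ and $t'\in I'$. In this case $I'=I$, or $I'$ starts at most $\gamma_d$ rounds after the end of $I$. Hence
$$\text{each pair has }O(L^{2d-1})\text{ compatible choices of pieces.}\tag{2}$$

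A *guess* consists of three things.

1. A scheme.
2. A piece $I_x$ for each variable $x$. The pieces of each pair must be compatible, and each color that is not thin may receive at most $\theta n$ variables. A pair is *split* if its two pieces have different colors.
3. A set of at most $2^{d+1}n/L$ split pairs, called *pinned*. For each pinned pair $(x,y)$, the guess includes a round $v_x$ among the last $f$ rounds of $I_x$.

**Finding a Solution.** An instance without variables is evaluated directly. Otherwise we try every guess. We first intersect each domain $D_x$ with $I_x$. Then, for each split pair $(x,y)$ with gap $\gamma$, we restrict the domains further:

- if the pair is pinned, we require $p(x)=v_x$ and $p(y)\le v_x+\gamma$;
- otherwise, we require $p(x)\ge\max I_y-\gamma$.

We discard the guess if a domain becomes empty. For a split pair, $I_x$ precedes $I_y$ by compatibility. So every choice from the restricted domains satisfies the constraint of the pair, and we can drop that constraint.

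If a round $t$ and a piece $I_x$ have different colors, then $t\notin I_x$, so the sign of $p(x)-t$ is already known. The instance thus falls apart into independent placement instances, one for the rounds and variables of each color. For a thin color all domains are singletons, and we check and evaluate the only assignment. The other colors are solved recursively. We combine the optima by $\alpha$ and keep the best guess.

Every finite result is the value of a placement of the original instance. Conversely, let $p$ be optimal. Take the scheme of Lemma 1 and the pieces containing the values of $p$. Pin, with $v_x=p(x)$, the split pairs counted in part (b). This is a valid guess.

Consider a split pair that is not pinned. The integer $p(x)+\gamma$ has the color of $I_x$, so it is not in $I_y$. It is also at least $p(y)\in I_y$, so it exceeds $\max I_y$. Hence $p$ respects all restricted domains, and the algorithm finds the optimum.

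**Running Time.** Since $L\ge\log f$, there are at most $2^nf^{2^{d+1}n/L}=2^{O(n)}$ ways to choose the pins. A call with $n$ variables therefore tries at most $(mf)^{O(1)}2^{O(n)}L^{dn}$ guesses. In the first call the variables form $m$ pairs, so (2) gives the better bound $(mf)^{O(1)}2^{O(m)}L^{(2d-1)m}$.

Each guess makes at most $J+1$ recursive calls. A call at depth $i$ has at most $2\theta^im$ variables, so the depth is $O(\log m)$. Multiplying over the levels, the number of calls and guesses is at most
$$(mf)^{O(\log m)}\,2^{O(m)}\,L^{(2d-1)m+2d\theta m/(1-\theta)}.$$
The theorem follows from $2d\theta/(1-\theta)\le\varepsilon$ and $L\le2\log f$. ∎

Applying the theorem with $\varepsilon/2$ absorbs its first two factors when $f$ is a large constant. For short horizons, we can cap all limits at $\tau$.

**Corollary 1.** *Fix $d$ and $\varepsilon>0$. For every sufficiently large fixed $f$, $d$-limit instances can be solved in time $O^\star((\log f)^{(2d-1+\varepsilon)m})$. Those with $\tau\le m^{O(1)}$ and arbitrary $f$ can be solved in time $O^\star(2^{O(m\log\log m)})$.*

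## 5 Matching Lower Bounds

All our lower bounds come from one reduction. It packs about $(2d-1)\log L$ Boolean variables into each candidate, where $L$ is now a free parameter.

**Proposition 1 (★).** *Fix $d\ge1$, $w\ge3$, $c$, and one of the variants (A)–(C). Let $M\ge2^{w+3}$ be an integer, and let $L$ be an odd integer such that*
$$\kappa:=(2d-1)\log L-2d-10\ \ge\ 1.$$
*Given a $(w,c)$-formula with $N$ variables, one can construct an equivalent $d$-limit instance of that variant in time $2^{O(ML^d+L^{2d})}N^{O(1)}$. Its limits are at most $ML^{d-1}$, its horizon is at most $2ML^d$, and*
$$\frac N\kappa\ \le\ m\ \le\ \frac N\kappa+O\!\left(\frac{NL}{\log M}+ML^{dw+1}\right).$$
*If arbitrary limits up to $\tau$ are allowed instead, the term $NL/\log M$ can be replaced by $N/\log M$.*

The construction mirrors the algorithm. Time is divided into about $L^d$ cells of $M$ rounds. Most candidates store the truth assignment through the cells in which their terms start and end. This gives about $L^{2d-1}$ options per candidate, as in (2). The remaining candidates carry information between cells. They are forced to serve full terms, so the position of the start within its cell, about $\log M$ bits, reappears at the end of the term. Any two cells are $O(L)$ terms apart. These candidates are therefore a negligible fraction once $\log M$ is much larger than $L\log L$.

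**Theorem 3.** *Assume SETH. For all $d\ge1$ and $\varepsilon>0$ there is an $f_0$ such that the following holds for every $f\ge f_0$. None of the variants (A)–(C), restricted to $d$-limit instances with limits at most $f$, can be solved in time $O^\star((\log f)^{(2d-1-\varepsilon)m})$.*

*Proof.* We may assume $\varepsilon<1$. Let $\delta=\varepsilon/(4d)$, and take $w$ and $c$ from SETH. Let $L$ be the largest odd integer not exceeding $\log f/(\log\log f)^2$, and let $M=\lfloor f/L^{d-1}\rfloor$. As $f\to\infty$,
$$\kappa=(2d-1-o(1))\log\log f\qquad\text{and}\qquad L/\log M=O\big((\log\log f)^{-2}\big).$$
For fixed large $f$, the reduction of Proposition 1 runs in polynomial time and gives
$$m\le\frac{(1+o(1))\,N}{(2d-1)\log\log f}+O_f(1).$$
An algorithm with the stated running time would thus decide $(w,c)$-formulas in time $O^\star(2^{(1+o(1))(1-2\delta)N})$. For sufficiently large $f$ this is $O^\star(2^{(1-\delta)N})$, a contradiction. ∎

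**Theorem 4.** *Assume ETH, and consider any of the variants (A)–(C) with $\tau\le m$.*

*(a) For every fixed $d\ge1$, $d$-limit instances cannot be solved in time $O^\star(2^{o(m\log\log m)})$.*

*(b) Instances with unrestricted limits cannot be solved in time $O^\star(2^{o(m\log m)})$.*

*Proof.* Apply Proposition 1 with $d=1$, $w=3$, and $M=\lceil\sqrt N\rceil$.

For (a), let $L$ be the largest odd integer not exceeding $\log N/(\log\log N)^2$. Then $m=\Theta(N/\log\log N)$, so $m\log\log m=O(N)$.

For (b), let $L$ be the largest odd integer not exceeding $N^{1/10}$, and use the last sentence of the proposition. Then $m=\Theta(N/\log N)$, so $m\log m=O(N)$.

In both cases $\tau=O(N^{0.6})$, which is at most $m$ for large $N$. The construction time and the instance size are $2^{O(N^{0.6})}$. Either algorithm would therefore decide $(3,c)$-formulas in time $2^{o(N)}$. ∎

Part (a) is matched by Corollary 1. Part (b) is matched by trying all of the at most $(\tau^2+1)^m$ assignments of terms.

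## 6 Conclusions and Future Directions

Under SETH, we determined how the base of the running time depends on the term limits when votes may change or limits may differ. The length of a term matters only through its logarithm. The first limit above one contributes a factor of about $\log f$ to the base, and each further limit a factor of about $\log^2f$.

Three questions remain open. First, the instances of Theorem 3 have polynomial size, but those of Theorem 4 have a superpolynomial, though $2^{o(m)}$, number of voters. Does Theorem 4 hold with polynomially many voters? Second, our algorithms cover the ordinal Chamberlin–Courant rules, while our lower bounds are proved only for approvals. Third, we do not determine the optimal base for the original utilitarian problem, with fixed votes and a common limit.

## References

[1] R. Bredereck, T. Fluschnik, A. Kaczmarczyk. When votes change and committees should (not). IJCAI 2022. arXiv:2005.02300.

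[2] R. Bredereck, A. Kaczmarczyk, R. Niedermeier. Electing successive committees: Complexity and algorithms. AAAI 2020.

[3] M. Cygan, M. Pilipczuk. Faster exact bandwidth. WG 2008.

[4] K. K. Dabrowski, P. Jonsson, S. Ordyniak, G. Osipov. Algorithms and complexity of difference logic. arXiv:2402.03273, 2024.

[5] E. M. Deltl, T. Fluschnik, R. Bredereck. Algorithmics of egalitarian versus equitable sequences of committees. IJCAI 2023. arXiv:2306.14850.

[6] R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.* 62(2), 2001.

[7] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63(4), 2001.

[8] P. Jain, A. Kaczmarczyk. Efficient algorithms for electing successive committees. arXiv:2505.18287, 2025.

[9] T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM* 46(6), 1999.

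[10] D. Lokshtanov, D. Marx, S. Saurabh. Slightly superexponential parameterized problems. *SIAM J. Comput.* 47(3), 2018.

[11] R. L. Rivest, A. Shamir. How to reuse a "write-once" memory. *Information and Control* 55, 1982.

---

## Appendix

## A Proof of Proposition 1

A voter sees only the current committee, and not who has just joined it. We therefore need a code that can be read from the current set alone. The next lemma is the usual random-coding argument for write-once memories, in the form that we need.

**Lemma 2.** *Let $Z$ have $n\ge1$ elements. Suppose that we are given at most $3^n$ families, each consisting of at least $K$ distinct subsets of $Z$, where $1\le K\le2^n$. Let $\ell\ge0$ be an integer with $\ell=0$ or $2^\ell\le K/(2n)$. In time $2^{O(n)}$ one can compute a map $H\colon2^Z\to\{0,1\}^\ell$ that is surjective on every family.*

*Proof.* The case $\ell=0$ is trivial. Otherwise choose $H$ uniformly at random. The expected number of pairs consisting of a family and a string that it misses is at most
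$$3^n2^\ell(1-2^{-\ell})^K\le6^ne^{-2n}<1.$$
Fix the $2^n$ values of $H$ one by one, never increasing the conditional expectation. Each conditional expectation can be computed exactly in time $2^{O(n)}$. ∎

Put
$$q=L^{d-1},\quad h=\frac{q+1}2,\quad b=Lh,\quad g=b^2,\quad U=(2L-1)h,\quad\tau=(U+1)M.$$
As $L$ is odd, $h$ is an integer, and $q/2\le h\le q$. In particular $\tau\le2ML^d$ and $g\le L^{2d}$. We denote round $uM+r+1$ by $(u,r)$, where $u\in\{0,\dots,U\}$ is its *cell* and $r\in\{0,\dots,M-1\}$ is its *offset*.

We first treat variant (A). The candidates are partitioned into *units*, which are the groups and the layers defined below. Each unit has a *quota* of seats in every round.

### A.1 Storing the Assignment

A *group* consists of $g$ candidates with limit $qM$. Groups come in pairs. Let $\Delta(u)$ be the distance from $u$ to the nearest multiple of $2h$. Throughout cell $u$, one group of each pair has quota $b\Delta(u)$, and the other has quota $b(h-\Delta(u))$. A pair thus always has $hb$ seats. Each group has the following properties.

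- From one cell to the next, the quota rises or falls by $b$.
- The initial quota and all rises add up to $Lhb=g$.
- There are at least $(L-1)h$ rises, and at least $L-1$ complete descents from $hb$ to $0$.
- The quota is positive in at most $2h-1=q$ consecutive cells.

A *regular schedule* of a group starts with any set of the right size. At each rise it adds $b$ candidates who have not yet served. At each fall it removes $b$ members. It makes no other changes. By the properties above, a regular schedule can always be continued, and it respects the limits.

Let $K_u$ be the number of choices on entering cell $u\ge1$. This number does not depend on the earlier choices. Put $\ell_u=\max\{0,\lfloor\log(K_u/(2g))\rfloor\}$. The options for the next set are determined by two disjoint sets, namely the current members and the unused candidates. So there are at most $3^g$ families of options.

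Lemma 2 now gives a map $H_u$ from the subsets of the group to $\{0,1\}^{\ell_u}$. Whatever happened before, a regular schedule can give $H_u$ any desired value in cell $u$. We say that the group *stores* these $\ell_u$ bits in cell $u$.

**Lemma 3.** *Every group stores at least $g\kappa$ bits in total.*

*Proof.* Before the $j$-th rise from the end, exactly $jb$ candidates are unused. This rise therefore has $\binom{jb}b\ge j^b$ choices. A fall from quota $jb$ has the same number of choices. Using $n!\ge(n/e)^n$, we get
$$\sum_u\log K_u\ \ge\ b\log\big(((L-1)h)!\big)+b(L-1)\log(h!)\ \ge\ \Big(1-\frac1L\Big)\,g\log\frac{(L-1)h^2}{e^2}.$$
We have $(L-1)h^2/e^2\ge L^{2d-1}/64$ and $\log L\le L$. So the sum is at least $g\,((2d-1)\log L-2d-6)$.

Finally, $\ell_u\ge\log K_u-\log(4g)$. The total loss is at most $U\log(4g)\le2b\log(4b^2)\le4g$. ∎

We create $\lceil N/(2g\kappa)\rceil$ pairs of groups and assign to each variable its own stored bit. The *cell of a variable* is the cell of that bit. The groups contain between $N/\kappa$ and $N/\kappa+2g$ candidates.

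### A.2 Connecting the Cells

The *type* of a clause is the set of cells of its variables. There are at most $(U+2)^w=O(L^{dw})$ types. Clauses of one type are checked by gadgets that we call *buses*.

A bus has *stations* $0=z_0<z_1<\dots<z_p=U$. These are cells, and they include all cells of its type. We require $z_j-z_{j-1}\in\{1,L,\dots,L^{d-1}\}$ for all $j\in[p]$.

This is possible with $p=O(L)$. There are at most $w+1$ gaps between the mandatory stations. Cross each gap with as many steps of length $q$ as fit, and write the remainder in base $L$. In total this takes at most $U/q<2L$ long steps and $(w+1)(d-1)(L-1)$ shorter ones.

The bus has $R=2(M-1)$ *lanes*. Lane $\lambda\in[R]$ consists of candidates $a_{\lambda,0},\dots,a_{\lambda,p+1}$. The *layer* $A_j$ is $\{a_{\lambda,j}:\lambda\in[R]\}$. Its candidates have limit $(z_j-z_{j-1})M$ if $j\in[p]$, and limit $M$ if $j\in\{0,p+1\}$. The quotas are as follows.

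- In round $(z_j,r)$, layer $A_j$ has quota $R-2r$ and layer $A_{j+1}$ has quota $2r$.
- In the cells strictly between $z_j$ and $z_{j+1}$, layer $A_{j+1}$ has quota $R$.
- All other quotas of layers are zero.

A bus thus always has $R$ seats.

A *regular schedule* of a bus is given by a chain $\emptyset=X_0\subset X_1\subset\dots\subset X_{M-1}=[R]$ with $|X_r|=2r$. Lane $\lambda$ starts with $a_{\lambda,0}$. At every station $z_j$, candidate $a_{\lambda,j+1}$ replaces $a_{\lambda,j}$ at the least offset $r$ with $\lambda\in X_r$. This meets all quotas and limits.

For $1\le r\le\lfloor M/2\rfloor$, every set $X_{r-1}$ has $\binom{2(M-r)}2\ge\binom M2$ possible successors. Note that $\binom M2/(2R)=M/8$. Let $\ell=\lfloor\log M\rfloor-3\ge w$. Lemma 2 gives maps $G_r\colon2^{[R]}\to\{0,1\}^\ell$ such that a suitable chain realizes any desired values of $G_r(X_r)$ at all these offsets simultaneously.

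To each such offset we assign up to $\lfloor\ell/w\rfloor$ clauses of the bus's type. Each literal occurrence in these clauses gets its own bit of $G_r$, which we read as a *claimed* truth value of the literal.

One bus accommodates $\Omega(M\log M)$ clauses. Hence $O(N/(M\log M)+L^{dw})$ buses suffice for the formula. Each has $R(p+2)=O(ML)$ candidates, which gives the stated bound on $m$. All limits belong to $\{M,ML,\dots,ML^{d-1}\}$.

If arbitrary limits are allowed, we use only the mandatory stations. Then $p\le w+1$, and a bus has $O(M)$ candidates. This gives the last sentence of the proposition. The rest of the proof is the same in both cases.

### A.3 The Votes

The quotas have the same sum in every round, and we let $k$ be this sum. For a series and a bus, define
$$X_{j,r}=\{\lambda:a_{\lambda,j+1}\text{ serves in round }(z_j,r)\}.$$
We impose four conditions. The last three apply to every bus and every round $(z_j,r)$ in one of its stations.

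- **(C1)** In every round, each unit has exactly its quota of members.
- **(C2)** For every lane $\lambda$, at least one of $a_{\lambda,j}$ and $a_{\lambda,j+1}$ serves.
- **(C3)** In every clause assigned to offset $r$, the string $G_r(X_{j,r})$ claims some literal to be true.
- **(C4)** Consider a literal of such a clause whose variable has cell $z_j$. Its claimed value agrees with the value of the variable, as read by $H_{z_j}$ from the currently serving members of the variable's group.

Each condition concerns a single round, and we express it by voters of that round.

For a unit $Z$ with quota $s\ge1$, add a voter approving $Z\setminus Y$ for every $(s-1)$-element subset $Y\subseteq Z$. These voters are all covered exactly when at least $s$ members of $Z$ serve. Since the quotas sum to $k$, covering all these voters is equivalent to (C1).

Condition (C2) needs one voter per lane.

Given (C1), conditions (C3) and (C4) forbid certain choices of the serving members of one or two units. To forbid the choice $Y\subseteq Z$, $Y'\subseteq Z'$, add a voter approving $(Z\setminus Y)\cup(Z'\setminus Y')$. Because the sizes are fixed, this voter is uncovered only under that choice. A single unit is handled in the same way.

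We duplicate voters so that all rounds have the same number $n$ of them. The threshold is $n$ for egalitarian quality and $n\tau$ for utilitarian quality. A series reaches the threshold exactly when it satisfies (C1)–(C4). The construction takes time $2^{O(\tau+g)}N^{O(1)}$.

### A.4 Correctness

Suppose that the formula has a satisfying assignment. Give each group a regular schedule that stores this assignment. Give each bus a regular schedule that claims the actual values of its literals. The resulting series is feasible and satisfies (C1)–(C4).

For the converse, fix a feasible series that satisfies (C1)–(C4).

**Claim 1.** *The serving members of a group do not change within a cell.*

*Proof.* By (C1), the initial quota and the rises already force $g$ terms to begin, all of them in first rounds of cells. The group has $g$ candidates, and each has at most one term. So no term begins in any other round. The quota is constant within a cell, so nobody leaves within a cell either. ∎

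The stored bits therefore define a truth assignment.

**Claim 2.** *For every bus and every offset $r$, the set $X_{j,r}$ does not depend on $j$.*

*Proof.* Let $j\in[p]$ and $D=z_j-z_{j-1}$. The quotas of layer $A_j$, summed over all rounds, equal
$$\sum_{r=0}^{M-1}2r+(D-1)MR+\sum_{r=0}^{M-1}(R-2r)=DMR.$$
The layer has $R$ candidates with limit $DM$. So each of them serves for exactly $DM$ rounds, all within the cells $z_{j-1},\dots,z_j$. Such an interval contains exactly one of the rounds $(z_{j-1},r)$ and $(z_j,r)$. Hence $\lambda\in X_{j-1,r}$ if and only if $a_{\lambda,j}$ does not serve in round $(z_j,r)$.

In that round the bus has $R$ seats and $R$ lanes. By (C2), exactly one of $a_{\lambda,j}$ and $a_{\lambda,j+1}$ serves. It follows that $X_{j-1,r}=X_{j,r}$. ∎

Consider any clause, and let $r$ be its offset in its bus. By Claim 2, the claimed values of its literals are the same at all stations. By (C3), one of them is claimed to be true. The cell of this literal's variable is a station of the bus. There, (C4) and Claim 1 show that the literal is true under the stored assignment. Thus the formula is satisfiable, which completes variant (A).

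### A.5 Fixed Votes with One-Round Candidates

For variant (B), we add a clock to the instance above. The new candidates are $y_1,\dots,y_\tau$ with limit $1$, and $x_0,\dots,x_\tau$ with limit $M$. The committee size becomes $k+3$.

The single profile has one voter approving all the candidates $y_t$. In addition, for each $t\in[\tau]$, it has a voter approving
$$A\cup\{y_s:s\ne t\}$$
whenever $A$ is an approval set of round $t$, or $A=\{x_{t-1}\}$, or $A=\{x_t\}$. For either $\alpha$, we choose the threshold that requires every committee to cover every voter.

A solution of the old instance extends to the new one by adding $y_t,x_{t-1},x_t$ in round $t$.

Conversely, consider a solution of the new instance. Every round contains some $y_t$, and each of these $\tau$ candidates can serve only once. So each round contains exactly one of them, and each is used.

The committee containing $y_t$ must contain $x_{t-1}$ and $x_t$. It must also cover the old voters of round $t$, which takes at least $k$ old candidates. This accounts for all its seats. Hence, for $0<t<\tau$, candidate $x_t$ serves exactly in the rounds of $y_t$ and $y_{t+1}$, and these rounds must be adjacent.

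The candidates $y_1,\dots,y_\tau$ therefore appear in increasing or decreasing order. After reversing the series if necessary and deleting the clock, we have a solution of the old instance.

### A.6 Fixed Votes with Changing Targets

For variant (C), we start again from the instance for (A). We add candidates $Y=\{y_1,\dots,y_{\tau+M-1}\}$ with limit $M$, and set the committee size to $k+M$. For $i\in[\tau]$, call $Y_i=\{y_i,\dots,y_{i+M-1}\}$ a *window*. The profile has $\tau$ copies of each of the following *hard* voters.

- Voters as in Section A.3 that require at least $M$ members of $Y$, at least $hb$ members of each pair of groups, and at least one member of each lane. Together they force exactly $M$ members of $Y$ to serve.
- A voter approving $Y\setminus Y'$, for each $M$-element subset $Y'\subseteq Y$ that is not a window.
- A voter approving $A\cup(Y\setminus Y_i)$, for each $i\in[\tau]$ and each approval set $A$ of round $i$.

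Let $\sigma$ be the permutation of $[\tau]$ that reverses the last cell and fixes all other rounds. For each $i\in[\tau]$, add $\tau-\sigma(i)$ further voters approving $Y\setminus Y_i$. The target $\eta_t$ allows at most $\tau-\sigma(t)$ voters to be uncovered in round $t$.

A solution of the old instance extends to the new one by adding $Y_t$ in round $t$.

Conversely, consider a solution of the new instance. Fewer than $\tau$ voters are uncovered in any round, so all hard voters are covered. Hence $W_t\cap Y$ is a window $Y_{\psi(t)}$. The target gives $\sigma(\psi(t))\ge\sigma(t)$. We show that $\psi$ is the identity.

Fix an offset $r$. The rounds $(0,r),\dots,(U,r)$ are pairwise at least $M$ apart, so their windows are disjoint. The values $\psi(0,r),\dots,\psi(U,r)$ are then also pairwise at least $M$ apart, and exactly one of them lies in each cell.

Since $\sigma$ maps every cell to itself, $\psi(u,r)$ lies in cell $u$ or a later one. As this holds for all $u$, it lies in cell $u$. The spacing now implies that the offset of $\psi(u,r)$ is nondecreasing in $u$. By the targets, this offset is at least $r$ for $u=0$ and at most $r$ for $u=U$. So it always equals $r$.

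Thus $\psi(t)=t$ for all $t$. The $k$ old candidates in $W_t$ then cover all old voters of round $t$, and we obtain a solution of the old instance.

Both clocks add $O(\tau)$ candidates. Their limits greater than one equal $M$, and they keep the construction time within $2^{O(\tau+g)}N^{O(1)}$. This proves Proposition 1. ∎
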